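\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\eps}{\varepsilon}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bq}{\mathbf{q}}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumptions}[thm]{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of a Bernstein-von Mises theorem]{A Short Proof of the Bernstein-von Mises Theorem for High Dimensional Nonlinear Bayesian Inverse Problems}
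\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, elementary proof of Y.~Lu's Bernstein-von Mises theorem for nonlinear inverse problems whose dimension grows as the noise vanishes. The proof consists of two pointwise bounds and one use of Jensen's inequality. It needs no posterior contraction result, no tail probabilities and no estimate of the normalising constant. The resulting bound is non-asymptotic and removes the logarithmic factor from Lu's rate and growth condition. We also improve his rate for an inverse medium problem.
\end{abstract}


\maketitle

\section{Introduction}

\subsection{Background and Aim}
A Bernstein-von Mises (BvM) theorem says that, for informative data, the posterior distribution is close in total variation to a normal law whose covariance is the inverse Fisher information. It is the usual frequentist justification of Bayesian credible sets, and in a fixed dimension it is classical \cite[Chapter 10]{vdV}.

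In Bayesian inverse problems \cite{Stuart} the unknown often comes from discretising a coefficient of a differential equation. Its dimension $d$ then grows as the noise level $n^{-1/2}$ decreases, and so does the stability constant $\sigma(d)$ of the inversion. For a general class of nonlinear problems of this kind, the main theorem of Lu \cite[Theorem 2.5]{Lu} states that the error of the normal approximation is $\Op(\delta_n)$ whenever $\delta_n\to0$, where, up to a fixed constant factor,
\begin{equation}\label{eq:delta}
\delta_n=\sigma(d)^2\sqrt{d^3/n}\;\log\big(d\,\sigma(d)\big).
\end{equation}
Our aim is to give a simpler proof of this theorem.

\subsection{Relevant Literature and Contribution}
The study of BvM theorems in growing dimension goes back to Ghosal \cite{Ghosal99,Ghosal00}. Conditions of the form $d^3/n\to0$ were obtained for various models in \cite{BC,PS,Spokoiny}. Lu adapts Ghosal's method. He chooses a ball around the truth and bounds the Gaussian mass and the posterior mass outside it. The second bound requires a lower bound on the normalising constant, obtained from the volume of the unit ball and Stirling's formula. He then expands the likelihood inside the ball and joins the pieces with a comparison lemma.

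The closest later work concerns the Laplace approximation, which is centred at the posterior mode. Helin and Kretschmann \cite{HK} treat nonlinear inverse problems with bounded third derivatives of the log-likelihood and log-prior. Kasprzak, Giordano and Broderick \cite{KGB}, Katsevich \cite{Kat}, and Katsevich and Spokoiny \cite{KS} reach the condition $d^2/n\to0$, up to model-dependent factors. These results require more smoothness than \cite{Lu}, and they too estimate a central region and its complement separately.

We instead bound the total variation distance by a single expectation of a relative error. Two observations make this work. First, the normalising constant $Z$ need not be estimated. If $Z>1$ it can be discarded, and if $Z\le1$ the expectation can be taken under the Gaussian. Second, the expectation is controlled by a density bound that is too large by a factor $e^{Cd}$, because Jensen's inequality takes the $d$-th root of that factor. The argument gives \eqref{eq:delta} without the logarithm. Thus $\sigma(d)^2\sqrt{d^3/n}\to0$ is sufficient, which was left open in \cite[Remark 2.8]{Lu}. We do not claim that this condition is necessary.

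The ingredients have precedents. Lemma \ref{lem:compare} is a one-sided variant of the usual comparisons of unnormalised densities, such as \cite[Lemma 3.5]{Lu}, which is due to Ghosal, and \cite[Proposition 3.6]{HK}. Inequality \eqref{eq:elementary} is used for a similar purpose by Wacker \cite[Corollary 1]{Wacker}. Coordinates that standardise the Gaussian are customary \cite{HK,Kat}. Linear growth of the negative log-density appears in \cite[Lemma 2.10]{Kat}, where it comes from convexity; here it comes from stability. Applying Jensen's inequality to an exponential moment is familiar from maximal inequalities \cite[Section 2.5]{BLM}. Our proof does not rely on any result from these works.

\subsection{Structure}
Section \ref{sec:setup} contains the assumptions and the theorem, and Section \ref{sec:proof} the complete proof. Section \ref{sec:appl} revisits the example of \cite{Lu}.

\subsection{Notations}
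We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\phi$ for the density of $N(0,\bI_d)$, and $x_+=\max(x,0)$. For probability densities $\mu,\nu$, which we identify with their laws,
\[
d_{TV}(\mu,\nu)=\tfrac12\int|\mu-\nu|=\int(\mu-\nu)_+=\int(\nu-\mu)_+ .
\]
Integrals are over $\R^d$ unless indicated otherwise. The relation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $n$ and $d$, and $X_n=\Op(a_n)$ means that $X_n/a_n$ is tight.

\section{Set-up}\label{sec:setup}
The truth $f_0$ belongs to a compact set $\F\subset\R^d$, the forward map $G$ takes values in $\R^d$, and we observe
\[
Y_n=G(f_0)+n^{-1/2}\eta,\qquad \eta\sim N(0,\bI_d).
\]
We use the hypotheses of \cite{Lu}, merging their constants into one number $L\ge1$ that is independent of $n$ and $d$.

\begin{assumptions}\label{as:G}
For all $f,f_1,f_2\in\F$:
\begin{itemize}
\item[(A1)] $\nabla G(f)$ exists and its singular values lie in $[\sigma(d)^{-1},L]$;
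\item[(A2)] $L^{-1}|G(f_1)-G(f_2)|\le|f_1-f_2|\le L\sigma(d)|G(f_1)-G(f_2)|$;
\item[(A3)] $|G(f_1)-G(f_2)-\nabla G(f_2)(f_1-f_2)|\le L|f_1-f_2|^2$.
\end{itemize}
\end{assumptions}

\begin{assumptions}\label{as:prior}
The prior has a density $\pi$ on $\R^d$ with $\pi(f_0)>0$, and
\begin{itemize}
\item[(i)] $\pi=0$ outside $\F$;
\item[(ii)] $\pi(f)\le e^{Ld}\pi(f_0)$ for all $f$;
\item[(iii)] $|\log\pi(f)-\log\pi(f_0)|\le L\sqrt d\,|f-f_0|$ whenever $|f-f_0|\le1/L$.
\end{itemize}
\end{assumptions}

\begin{rem}
In \cite{Lu} condition (iii) is imposed on every ball of radius $\delta\sqrt d$ about $f_0$; one small ball is enough for us. The condition places $f_0$ in the interior of $\F$, a fact also used in the proof of \cite[Lemma 3.2]{Lu}. Remark \ref{rem:boundary} covers the case in which (iii) is required only for $f\in\F$.
\end{rem}

The posterior $\Pi_n$ has density proportional to $\pi(f)\exp(-\frac n2|Y_n-G(f)|^2)$. Let $\Pi_n^\ast$, with density $\pi_n^\ast$, be the posterior law of $u=\sqrt n(f-f_0)$. It is supported on $\U=\sqrt n(\F-f_0)$. Put
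\[
\bJ=\nabla G(f_0),\qquad \bSig=(\bJ^T\bJ)^{-1},\qquad \Delta_n=\bSig\bJ^T\eta=\bJ^{-1}\eta .
\]
As in \cite{Lu}, the rate \eqref{eq:delta} is understood to be positive. Since $d\sigma(d)\ge d/L$ by (A1), its logarithmic factor is then bounded away from zero.

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:G} and \ref{as:prior} there is a constant $C$, depending only on $L$, such that for all $n$, $d$ and every value of $\eta$,
\begin{equation}\label{eq:main}
d_{TV}\big(\Pi_n^\ast,N(\Delta_n,\bSig)\big)\le C\,\frac{\sigma(d)^2}{\sqrt n}\,\big(d+|\eta|^2\big)^{3/2}.
\end{equation}
In particular, the distance is $\Op\big(\sigma(d)^2\sqrt{d^3/n}\big)$, and hence $\Op(\delta_n)$.
\end{thm}

The quantity estimated in \cite[Theorem 2.5]{Lu} is the $L^1(\U)$ distance between the two densities. It is at most twice the left side of \eqref{eq:main}, so that theorem follows. Undoing the affine change of variable gives the version for $\Pi_n$.

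\begin{cor}\label{cor:main}
With $\overline\Delta_n=f_0+n^{-1/2}\Delta_n$, the bounds of Theorem \ref{thm:main} also hold for $d_{TV}\big(\Pi_n,N(\overline\Delta_n,n^{-1}\bSig)\big)$.
\end{cor}

\section{Proof of the Main Result}\label{sec:proof}

\subsection{Lemmas}
The first lemma disposes of the normalising constant.

\begin{lem}\label{lem:compare}
Let $\gamma$ be a probability density and let $p\ge0$ have integral $Z\in(0,\infty)$. Suppose that $|p-\gamma|\le H\max(p,\gamma)$ for a measurable function $H\ge0$. Then there is a probability density $\mu\le\max(p,\gamma)$ with
\[
d_{TV}(p/Z,\gamma)\le\int H\mu .
\]
\end{lem}

\begin{proof}
If $Z\le1$, take $\mu=\gamma$ and integrate $(\gamma-p/Z)_+\le(\gamma-p)_+\le H\gamma$. If $Z>1$, take $\mu=p/Z$ and integrate $(p/Z-\gamma)_+\le(p-\gamma)_+/Z\le Hp/Z$.
\end{proof}

The second turns a crude density bound into a dimension-free moment bound.

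\begin{lem}\label{lem:moment}
Let $\rho\ge\sqrt d$ and $a>0$. If a probability density on $\R^d$ satisfies $\mu(z)\le2^{-d}e^{a\rho^2-2\rho|z|}$, then $\int e^{|z|/\rho}\mu(z)\,dz\le e^a$.
\end{lem}

\begin{proof}
We have $\rho^2\ge1$ and $\rho|z|\ge\sum_i|z_i|$. By Jensen's inequality,
\[
\Big(\int e^{|z|/\rho}\mu(z)\,dz\Big)^{\rho^2}\le\int e^{\rho|z|}\mu(z)\,dz\le e^{a\rho^2}\,2^{-d}\int e^{-\sum_i|z_i|}\,dz=e^{a\rho^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Fix $\eta$ and set $\sigma=\sigma(d)$, $\eps=L^3\sigma^2/\sqrt n$ and $\rho=(Ld+|\eta|^2)^{1/2}\ge1$. We show that the distance is at most $9e^9\eps\rho^3$. Since $d_{TV}\le1$, we may assume that $\eps\rho\le1/16$.

\smallskip
\emph{Step 1: coordinates.} We use the variable $z=\bJ u=\sqrt n\,\bJ(f-f_0)$. Let $w(z)=\pi(f)/\pi(f_0)$. Let $T(z)=\sqrt n\,(G(f)-G(f_0))$ if $f\in\F$, and $T(z)=z$ otherwise. In this variable $\Pi_n^\ast$ and $N(\Delta_n,\bSig)$ have densities $p/\int p$ and $\gamma$, where
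\[
p(z)=w(z)\,\phi(T(z)-\eta),\qquad \gamma(z)=\phi(z-\eta).
\]
For $f\in\F$, (A1) and (A2) give $\sqrt n\,|f-f_0|\le L\sigma\min(|z|,|T|)$. Hence, by (A3),
\begin{equation}\label{eq:T}
|T-z|\le\eps\min(|z|,|T|)^2\quad\text{on }\R^d.
\end{equation}
By (A1) we also have $L\sigma\ge1$ and $L|f-f_0|\le L\sigma|z|/\sqrt n\le\eps|z|$ for all $z$. Assumptions \ref{as:prior} therefore give
\begin{equation}\label{eq:w}
w\le e^{Ld}\ \text{ on }\R^d,\qquad |\log w|\le\eps\sqrt d\,|z|\ \text{ if }\eps|z|\le1 .
\end{equation}

\smallskip
\emph{Step 2: the relative error.} We claim that, on all of $\R^d$,
\begin{equation}\label{eq:rel}
|p-\gamma|\le H\max(p,\gamma),\qquad\text{where } H(z)=9\eps\rho^3e^{|z|/\rho}.
\end{equation}
If $\eps|z|>1$, then $H>1$ and the claim is trivial. Otherwise $|T-z|\le\eps|z|^2\le|z|$ by \eqref{eq:T}, and with $t=|z|/\rho$,
\begin{align*}
|\log(p/\gamma)|&=\big|\log w-\langle T-z,z-\eta\rangle-\tfrac12|T-z|^2\big|\\
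&\le\eps\rho|z|+\eps|z|^2(|z|+\rho)+\tfrac12\eps|z|^3
\le\eps\rho^3\big(t+t^2+\tfrac32t^3\big)\le H .
\end{align*}
The claim now follows from the mean value inequality
\begin{equation}\label{eq:elementary}
|e^x-e^y|\le|x-y|\max(e^x,e^y).
\end{equation}

\smallskip
\emph{Step 3: a crude density bound.} By \eqref{eq:T}, $|z|\le|T|+\eps|T|^2$. Since $\eps\rho\le1/16$,
\[
2\rho|z|\le2\rho|T|+\tfrac18|T|^2\le8\rho^2+\tfrac14|T|^2\le8\rho^2+\tfrac12|\eta|^2+\tfrac12|T-\eta|^2 .
\]
Together with $w\le e^{Ld}$ and $(2\pi)^{-d/2}\le2^{-d}$, this gives
\[
p(z)\le2^{-d}e^{9\rho^2-2\rho|z|}\quad\text{on }\R^d.
\]
The same bound holds for $\gamma$, which is the case $T=z$, $w=1$.

\smallskip
Take $\mu\le\max(p,\gamma)$ from Lemma \ref{lem:compare}, with $H$ as in \eqref{eq:rel}. By Step 3, Lemma \ref{lem:moment} applies to $\mu$ with $a=9$, so
\[
d_{TV}\big(\Pi_n^\ast,N(\Delta_n,\bSig)\big)\le9\eps\rho^3\int e^{|z|/\rho}\mu(z)\,dz\le9e^9\eps\rho^3 .
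\]
This proves \eqref{eq:main}. The last assertion follows from $\mathbf{E}|\eta|^2=d$ and Markov's inequality.
\end{proof}

\begin{rem}\label{rem:boundary}
Suppose that Assumption \ref{as:prior}(iii) is imposed only for $f\in\F$, and let $\beta_n$ be the mass of $N(\Delta_n,\bSig)$ outside $\U$. Step 2 remains valid after adding to $H$ the indicator of $\{f\notin\F\}$. On that set $p=0$, so $\mu\le\gamma$, and \eqref{eq:main} holds with $\beta_n$ added on the right. Conversely, $\Pi_n^\ast(\U)=1$, so both $d_{TV}$ and the $L^1(\U)$ distance are at least $\beta_n$. Under this reading, the rate $\Op(\delta_n)$ therefore holds if and only if $\beta_n=\Op(\delta_n)$.
\end{rem}

\begin{rem}
The expansion in the proof of \cite[Lemma 3.4]{Lu} leaves out the cross term $\langle T-z,z\rangle$. Its direct bound, a multiple of $n^{-1/2}|u|^3$, is of larger order than $\delta_n$ on the ball used there. Step 2 includes this term.
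\end{rem}

\section{Application in an Inverse Medium Problem}\label{sec:appl}
After Step 1, the proof used only \eqref{eq:T} and \eqref{eq:w}. The bound $9e^9\eps\rho^3$ thus holds for any $\eps$ satisfying them. In the example of \cite[Section 4]{Lu}, checking them directly improves the rate $n^{-1/2}d^3\log d$ stated there.

\subsection{Forward Model}
Let $-\Delta v+qv=s$ on $[0,1]^2$ with $v=g$ on the boundary, where $s$ and $g$ are known, continuous and strictly positive. The five-point scheme with mesh $1/N$, $N\ge2$, has $d=(N-1)^2$ interior nodes. For fixed $0\le q_{\min}<q_{\max}$ it defines
\[
G(\bq)=\bM_{\bq}^{-1}\bb,\qquad \bM_{\bq}=N^2\bA+\diag(\bq),\qquad \bq\in\F=[q_{\min},q_{\max}]^d .
\]
Here $\bA$ has entries $4$ on the diagonal, $-1$ for neighbouring nodes and $0$ elsewhere. The entry $\bb_i$ is the value of $s$ at node $i$ plus $N^2$ times the sum of $g$ over its boundary neighbours.

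The eigenvalues of $\bA$ are $4\sin^2\frac{j\pi}{2N}+4\sin^2\frac{k\pi}{2N}$ for $1\le j,k<N$. The matrix $\bM_{\bq}$ is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. Moreover $\bM_{\bq}(c,\dots,c)^T\le\bb$ entrywise for $c=\min(\min g,\,\min s/q_{\max})$. Hence, uniformly on $\F$,
\begin{equation}\label{eq:M}
\|\bM_{\bq}^{-1}\|\le1,\qquad\|\bM_{\bq}\|\lesssim d,\qquad\min_iG(\bq)_i\ge c>0 .
\end{equation}
In particular, at the truth $\bq_0$ the derivative $\bJ=-\bM_{\bq_0}^{-1}\diag(G(\bq_0))$ is invertible, and $\|\bJ^{-1}\|\lesssim d$.

\subsection{Bayesian Inverse Problem}
We keep the notation of Section \ref{sec:setup}, with $\bq$ in place of $f$.

\begin{thm}
Let the prior be a product of densities on $[q_{\min},q_{\max}]$ whose logarithms are uniformly Lipschitz. Let the entries of $\bq_0$ be uniformly bounded away from $q_{\min}$ and $q_{\max}$. Then
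\[
d_{TV}\big(\Pi_n,N(\overline\Delta_n,n^{-1}\bSig)\big)=\Op\big(n^{-1/2}d^{5/2}\big).
\]
\end{thm}

\begin{proof}
It suffices to verify \eqref{eq:T} and \eqref{eq:w} with $\eps=Cd/\sqrt n$. On $\F$ we have $|\log\pi(\bq)-\log\pi(\bq_0)|\lesssim\sum_i|\bq_i-\bq_{0,i}|$, so Assumptions \ref{as:prior} hold for some $L$. Since $\|\bJ^{-1}\|\lesssim d$, they give \eqref{eq:w}.

For $\bq\in\F$ put $\bD=\diag(\bq-\bq_0)=\bM_{\bq}-\bM_{\bq_0}$. The definitions of $T$ and $z$ give
\[
\bM_{\bq}T=\bM_{\bq_0}z=-\sqrt n\,\bD\,G(\bq_0).
\]
By \eqref{eq:M} it follows that $\|\bD\|\le|\bq-\bq_0|\lesssim dn^{-1/2}\min(|z|,|T|)$. The same identity yields $T-z=-\bM_{\bq_0}^{-1}\bD T=-\bM_{\bq}^{-1}\bD z$, so $|T-z|\le\|\bD\|\min(|z|,|T|)$. This proves \eqref{eq:T}.
\end{proof}

\end{document}
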